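# Equilibrium selection at a fixed noise level can depend on the arithmetic of the number of players

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the log-linear dynamics of nearest-neighbor games on a torus of side $n$, allowing the two-player game on a bond to depend on the direction of the bond. In a sufficiently high dimension we construct a game with the following property. At every fixed small noise level and for all large $n$, nearly all players use one strategy if $n$ is prime and another one if $n$ is composite. The primes can be replaced by any set of primes decidable in time polynomial in $n$, with the dimension depending on the set. On the triangular lattice we obtain the same for even and odd $n$. These properties hold on open sets of payoffs, which is impossible among potential games.

## 1 Introduction

Noisy adaptation is a standard way of choosing among the Nash equilibria of a game. When players interact only with their neighbors on a lattice, the classical results say that a large population selects a convention determined by the payoffs, for instance the risk-dominant one [3, 4, 5]. The exact size of the population plays no role in them.

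Miękisz [1] found a three-strategy game on a circle in which the size does matter. Its log-linear dynamics selects one equilibrium below a critical number of players and another one above it. This is a single switch, and it concerns the limit of zero noise. He also pointed out that for large populations one should fix the noise and let the number of players grow, which leads to his notion of ensemble stability [1, 2]. In a potential game this is the thermodynamic limit of a system of particles. In other games the stationary state has no explicit form, and its construction is posed as an open problem in [2].

We ask whether the dependence on the number of players must disappear in this limit, at least for typical payoffs. It need not. At a fixed noise level the selected equilibrium can switch infinitely often, following the primes or any set of primes decidable in time polynomial in the side of the torus. Mistakes occur at a positive density, yet the population responds to its exact size, and it still does so after any small change of payoffs. Our class of games is wider than that of [1], since payoffs depend on the direction of a bond. The result on primes also needs a high dimension.

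Several related effects are known. Toom [6] proved that irreversible dynamics can have two phases which survive all small perturbations; see also [7]. We store bits by alternating AND and OR operations in different directions, as in the squeezing codes of Lake and Ro [8]. Protecting a computation by additional dimensions is an idea of Gács and Reif [9]. Our Lemma 3 is a version of Toom's contour argument, in the inductive form of [10, 11]; see [12] for recent developments. Irregular dependence on the volume occurs in disordered systems [13], in the periods of tilings [14], and in specially designed ground states [15]. Here there is no disorder and the noise is positive. The point is to determine which of two stable phases carries the unique stationary distribution of a finite system. For this we need nearly matching upper and lower bounds on exponentially small transition rates.

Section 2 introduces the games. In Section 3 we describe the dynamics and state the results. The main example is built in Section 4. Sections 5 and 6 contain the proofs, and Section 7 is a discussion.

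## 2 Nash configurations

Players occupy the sites of $\Lambda=\mathbf Z_n^d$ and choose strategies from a finite set $S$. The neighbors of $i$ are the sites $i+e$, $e\in E$. On the cubic lattice $E=\{\pm e_1,\dots,\pm e_d\}$. On the triangular lattice $d=2$ and $E$ also contains $\pm(1,1)$. A **game** is a family of matrices $U_e:S\times S\to\mathbf R$, $e\in E$, which does not depend on $n$. The payoff of player $i$ in the configuration $X\in S^\Lambda$ is
$$\nu_i(X)=\sum_{e\in E}U_e(X_i,X_{i+e}).$$
In [1] all matrices $U_e$ are equal.

**Definition 1** $X$ is a **strict Nash configuration** if every player loses by changing his own strategy.

We write $X^A$ for the configuration in which everybody plays $A$. A game is a **potential game** if there is a translation-invariant sum $V(X)$ of bond terms whose increments under the move of one player equal the increments of his payoff.

## 3 Ensemble stability

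In the **log-linear dynamics** with noise level $1/\beta$, a randomly chosen player $i$ adopts the strategy $s$ with probability proportional to $\exp(\beta\nu_i(s,X_{-i}))$. Let $\mu_n^\beta$ be the stationary distribution. It is translation invariant, so $\mu_n^\beta(X_0=A)$ is the long-run frequency of $A$. Ensemble stability of $X^A$ means that, for large fixed $\beta$, this frequency is close to one for all large $n$.

**Definition 2** A game **separates** a set $\mathcal N$ of integers by strategies $A\ne B$ if there is $\beta_0$ such that for every $\beta\ge\beta_0$ and all $n\ge n_0(\beta)$,
$$\mu_n^\beta(X_0=A)\ge1-e^{-\beta/2}\quad\text{if } n\in\mathcal N,\qquad 
\mu_n^\beta(X_0=B)\ge1-e^{-\beta/2}\quad\text{if } n\notin\mathcal N .$$

For particles, persistent oscillations of this kind require a fine tuning.

**Proposition 1** *Fix $\beta$ and a potential game, and add a bonus $\theta$ to the payoff of $A$. For all but countably many $\theta$, the frequency $\mu_n^\beta(X_0=A)$ converges as $n\to\infty$.*

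**Proof**: The stationary distribution is the Gibbs measure of $V(X)+\theta\,\#\{i:X_i=A\}$. Its pressures $n^{-d}\log Z_n(\theta)$ are convex and converge. Their derivatives $\beta\mu_n^\beta(X_0=A)$ therefore converge wherever the limit is differentiable. ∎

Players behave differently.

**Theorem 1** *Let $\mathcal N$ be a set of primes such that membership of $n$ is decidable in time polynomial in $n$. There are a dimension $d$, a finite set $S$, strategies $A,B\in S$, and a nonempty open set of games $(U_e)$ on the cubic lattice $\mathbf Z^d$, each of which separates $\mathcal N$ by $A$ and $B$. In these games $X^A$ and $X^B$ are strict Nash configurations.*

**Theorem 2** *On the triangular lattice there is a nonempty open set of games $(U_e)$ with $256$ strategies which separate the set of even numbers.*

## 4 Example

### 4.1 Rules of inference

Take a finite set of symbols called **facts**, one of them denoted by $Y$, and an additional symbol $M$, the **mark**. A **rule** has the form
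$$F(\xi)\Leftarrow F'(\xi+v)\wedge F''(\xi+v),\qquad \xi\in\mathbf Z_n^D .$$
Here $F$ is a fact, $F'$ and $F''$ are facts or $M$ (possibly equal), and $v\in\{0,\pm e_1,\dots,\pm e_D\}$. Given finitely many rules, let $C(o)$ be the set of statements which follow from the single statement $M(o)$, including $M(o)$ itself. The set of those $n$ for which $C(0)$ contains some $Y(\xi)$ is called **derivable**. We will prove Theorem 1 for every derivable set.

**Lemma 1** *Every set as in Theorem 1 is derivable, up to finitely many elements.*

**Proof**: Consider a machine with a finite control and registers $\xi_1,\dots,\xi_D\in\mathbf Z_n$, initially zero. It can add $\pm1$ to a register, branch existentially or universally, and pass a guard "$\xi_j=0$". It has no test for being nonzero.

The set of $n$ which it accepts is derivable. By moving from $M(0)$ in suitable directions we derive a fact which holds everywhere, and facts which hold exactly on the hyperplanes $\xi_j=0$. For each control state introduce the fact "the machine accepts from this state with registers $\xi$". The instructions become rules, and $Y$ is the conjunction of $M$ with the fact of the initial state.

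The machine can add one register to another. It repeatedly moves a unit from the source to the target and to an auxiliary register, and exits through the guard that the source is zero. It then restores the source in the same way. The number of rounds is determined modulo $n$, so the result is always correct in $\mathbf Z_n$. Repeated addition gives multiplication.

Now let the machine compute the pairs $(j,j!)$ successively and exit through the guards $j+1=0$ and $j!+1=0$. Since $j!=0$ for $j\ge n$, Wilson's theorem shows that for $n\ge2$ it can exit exactly when $n$ is prime. After that it can certify $a\ne0$ by guessing an inverse of $a$. It has thus become an ordinary alternating counter machine with counters in $\{0,\dots,n-1\}$. Finitely many such counters simulate a work tape of length $O(\log n)$ [17], and alternating space $O(\log n)$ equals time polynomial in $n$ [16]. ∎

### 4.2 Gates

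Fix rules deriving $\mathcal N$. We may assume $D\ge2$. Put $k=D+1$, $d=2k+1$, $N=n^k$, and write sites as
$$p=(x,y,z,\xi)\in\mathbf Z_n^k\times\mathbf Z_n\times\mathbf Z_n\times\mathbf Z_n^{k-1}.$$
Let $\langle x\rangle$ consist of the zero vector and the vectors $\pm e_i$ in the $x$-directions. The sets $\langle x,y\rangle$, $\langle z,\xi\rangle$ and so on are defined likewise.

We place the same finite collection of Boolean gates at every site. The **signals** are $M$, the facts, and an output $O$. Each signal has an OR gate and an AND gate which read each other at the following offsets.

| signal | its AND gate reads its OR gate at | its OR gate reads its AND gate at |
|---|---|---|
| $M$ | $\langle x\rangle$ | $\langle y,z\rangle$ |
| a fact | $\langle x,y\rangle$ | $\langle z\rangle$ |
| $O$ | $\langle x,y\rangle$ | $\langle z,\xi\rangle$ |

Add the rule $O(\xi)\Leftarrow Y(\xi)$. Each rule has one more AND gate, which reads the OR gates of its premises at the offsets $\langle x,y\rangle$. The OR gate of the conclusion reads this gate at the offset $v$.

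Finally, each AND or OR gate has a **copy** at the same site. This is a gate whose only input is the original. Every reading at a nonzero offset is made through the copy. The OR gate and the AND gate of a signal, together with their copies, form its **loop**.

Player $p$ holds the AND gates at $p$ and the copies of the OR gates at $p$. Player $p+e_y$ holds the OR gates at $p$ and the copies of the AND gates at $p$. Then every input of a gate is held by a nearest neighbor of its holder.

### 4.3 Payoffs

Let $G$ be the number of gate types and $S=\{0,1\}^G$. Put $c=1/(200G)$. Let $c_g=3/2$ for the four types in the loop of $O$, and $c_g=c$ for all other types. The payoff of a strategy $s$ is $\sum_g s_gh_g$, where
$$h_g=\begin{cases}-1+(1+c_g)\,\#\{\text{inputs equal to }1\}&\text{for an OR gate},\\ c_g-(1+c_g)\,\#\{\text{inputs equal to }0\}&\text{for an AND gate or a copy}.\end{cases}$$
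This is a sum of two-player payoffs. The best response evaluates all gates correctly. An incorrect 1 costs at least $1$, and an incorrect 0 costs at least $c_g$.

Our open set consists of all games whose total payoffs differ from these by less than $\delta/2$, where $\delta=c/2$. Let $B$ be the zero strategy, and let $A$ have ones exactly on the loop of $O$. Both $X^A$ and $X^B$ are strict Nash configurations.

Here is the idea of the construction. A sheet of $N$ mistakes in the $x$-directions creates a mark at one position $\xi$, at a rate of about $e^{-\beta N}$. Its consequences are then derived, and later everything except $O$ is erased by much cheaper mistakes. A sheet in the $(z,\xi)$-directions switches $O$ off, at a rate of about $e^{-3\beta N/2}$. If $n\in\mathcal N$, one mark switches $O$ on. Otherwise at least two marks are needed, which happens at a rate of at most about $e^{-2\beta N}$. The rest of the paper turns this comparison into a proof.

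## 5 Clusters of mistakes

Constants $C$ depend only on the gates. We take $\beta$ large and fixed, and then $n$ large. Put $\ell=\lceil\log^2n\rceil$.

### 5.1 Graphical representation

We run the stationary process in continuous time, with a Poisson clock of rate one for each player. This does not change $\mu_n^\beta$. Each ring of a clock carries independent uniform variables $\omega_g\in[0,1]$. The new bits are drawn in a fixed order, and bit $g$ is set to 1 if $\omega_g$ is below its conditional probability given the earlier bits. That probability lies between $\lambda(h_g-\delta)$ and $\lambda(h_g+\delta)$, where $\lambda(h)=1/(1+e^{-\beta h})$. This has two consequences.

* An incorrect 1 requires an **up-fault**, $\omega_g<e^{-\beta(1-\delta)}$. An incorrect 0 requires a **down-fault**, $\omega_g>1-e^{-\beta(c_g-\delta)}$.
* Whatever the inputs, a small $\omega_g$ **forces** an OR gate to 1 with probability at least $\frac12e^{-\beta(1+\delta)}$. A large $\omega_g$ forces an AND gate to 0 with probability at least $\frac12e^{-\beta(c_g+\delta)}$, and any gate to 0 with probability at least $e^{-C\beta}$.

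A **node** is a gate together with a ring of its holder. Its position is the site of the gate. The node and the ring are **alive** until the next ring of that player. The inputs of a node are the nodes it reads at its birth.

We use two dual analyses.

| | wrong value | faults | stars | pivot coordinate |
|---|---|---|---|---|
| upper analysis | 1 | up-faults | AND gates | $x_1$ |
| lower analysis | 0 | down-faults | OR gates | $z$ |

From now on we consider only nodes with the wrong value. A faulty node has no parents. The **parents** of any other node are its wrong inputs, except that in the lower analysis an OR gate counts only the inputs from its own loop.

A nonfaulty node has a parent, and a nonfaulty star has parents at all of its offsets. Every other node has the same pivot coordinate as its parents. A **path** goes repeatedly from a node to a parent. Among any four consecutive nodes of a path there is a star. A **walk** may use input relations in either direction.

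### 5.2 Counting

Two rings are adjacent if they belong to neighboring players and one is alive when the other occurs. A **cluster** is a finite connected set of rings. It is **dense** if it carries at least one fault per $100$ rings. A **defect** is a dense cluster with at least $\ell$ rings.

For a set $J$ of times, let $\Sigma(J)$ be the largest total number of faults in a family of disjoint defects, each having a ring in $J$. In the lower analysis we define $\Sigma^O(J)$ in the same way, using only faults in the loop of $O$.

**Lemma 2** *(a) The expected number of clusters of $m$ rings having a ring in a space-time set of measure $w$ is at most $C^mw$. The expected number containing the ring alive at a given site and time is at most $C^m$.*

*(b) Let $q$ bound the probabilities of the faults that are counted. If $|J|$ is bounded by a fixed power of $n$, then $P(\Sigma(J)\ge r)\le2(Cq)^r$. The same holds for $\Sigma^O$.*

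**Proof**: (a) Encode a cluster by a rooted plane spanning tree. On each edge record the displacement and which end reads the other. For each ring record the time order of its readers in the tree. The plane structure can be chosen to give this order, apart from the rank of the neighbor toward the root. So there are at most $C^m$ codes.

For each edge let $\tau_e\ge0$ be the time from the preceding reader of the same ring, or from that ring itself if there is none. The times of the rings are a unimodular linear function of the root time and the $\tau_e$. No player rings between one of the chosen rings and its last reader. These empty intervals are disjoint and have total length $\sum\tau_e$. By the Mecke formula for Poisson processes [18], each code contributes at most $w\prod_e\int_0^\infty e^{-\tau_e}d\tau_e=w$. For the second claim, treat the given time as an additional reader.

(b) A dense cluster with $f$ faults has at most $100f$ rings, so its faults can be placed in at most $C^f$ ways. The computation in (a) factorizes over disjoint clusters. Giving each fault a weight $u\ge1$ and summing over unordered families, we get
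$$P(\Sigma(J)\ge r)\le u^{-r}\exp\Big(n^d|J|\sum_{f\ge\ell/100}(C_1qu)^f\Big).$$
Take $u=1/(2C_1q)$. The argument of the exponential then tends to zero. ∎

### 5.3 Walks through faults

A finite set $H$ of nodes is **closed** if each nonfaulty node of $H$ has a parent in $H$, and each nonfaulty star has parents in $H$ at the pivot offsets $-1$, $0$ and $1$. We regard $H$ as a graph under the parent relation. It **wraps** if the pivot coordinate cannot be lifted to an integer function $a$ on $H$ whose increments are the offsets.

**Lemma 3** *Let $H$ be closed.*

*(a) If $H$ is connected and does not wrap, any two nodes $v,w\in H$ are joined by a walk in $H$ which contains $f\ge|a(w)-a(v)|+1$ distinct faulty nodes and has at most $12f-6$ edges.*

*(b) If $H$ wraps, it contains such a walk which visits at least $n-1$ values of the pivot coordinate and has $f\ge n-1$.*

**Proof**: (a) We construct a walk from $v$ to $w$ made of $2f$ paths and $f-1$ links of two edges each, such that
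$$a(w)-a(v)+\sigma\le f-1. \tag{1}$$
Here $\sigma$ is the number of steps of these paths which start at a star.

Use induction on $|H|$. A single node is faulty, and we take two trivial paths. Otherwise remove a latest node $u$, which is nonfaulty by connectedness. If $v=u$, replace $v$ by a parent, with pivot offset $-1$ if $u$ is a star. If $w=u$, replace $w$ by a parent, with pivot offset $+1$ if $u$ is a star. Each such step from a star increases $a(w)-a(v)$ by one.

Every component of $H\setminus\{u\}$ is closed and contains a parent of $u$. Order these parents by $a$, and link consecutive ones through $u$. A link changes $a$ by at most one. Join the new $v$ to the new $w$ by a chain of distinct components and links, and apply the induction hypothesis in each component. The faults so obtained are distinct, and there is one link fewer than there are components. Adding the inequalities gives (1).

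By symmetry we may assume $a(w)\ge a(v)$, so $\sigma\le f-1$. The length of the walk is then at most $4\sigma+6f+2(f-1)\le12f-6$.

(b) Add the nodes in time order, and stop just before wrapping first occurs. Two parents of the next node lie in one component, and their lifted coordinates differ by at least $n-2$. Apply (a) to them. ∎

Let $v_0,\dots,v_m$ be a path, and let $\phi\ge0$ be an integer function with $\phi(v_j)\le\phi(v_i)+\|v_j-v_i\|_1$ for $i<j$. A step from $v_i$ is **blocked** if $v_i$ or one of its inputs belongs to $H$. The path is **steered** if at every other step $\phi$ does not increase, and decreases when $v_i$ is a star.

**Lemma 4** *If $H$ is closed and does not wrap, the ends of a steered path lie in a cluster of rings from the path and $H$ which has $f$ faults and at most*
$$63f+4\phi(v_0)+4$$
*rings. If the first step is blocked, then $f\ge1$. The cluster is dense if it has at least $20(\phi(v_0)+1)$ rings, or if $\phi(v_0)=0$ and $f\ge1$.*

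**Proof**: Assign to each blocked step a component of $H$ which blocks it. Follow the path. On meeting a blocked step, go through its component, using Lemma 3, to the last step assigned to that component, and take that step. Continue in this way.

The components used are distinct. If they provide $f$ faults, there are at most $f$ detours, of total length at most $12f$. The detours increase $\phi$ by at most $12f$. In each of the at most $f+1$ remaining stretches of the path, $\phi$ decreases at least once per four steps. The total number of edges is therefore at most $12f+4(\phi(v_0)+12f)+3(f+1)$. ∎

Steered paths will be obtained as follows. We choose a set of target nodes, and call a node **deep** if a path leads from it to a target. The function $\phi$ is a distance in coordinates which only stars can change. Starting from a deep node, we move to deep parents until we reach a target. At a star we prefer a parent which reduces $\phi$, or the one at offset zero if $\phi=0$. The set $H$ contains the nodes which are not deep, so a step is blocked whenever the preferred parent is unavailable. Stars with $\phi=0$ will be treated separately each time.

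## 6 Proofs of the theorems

### 6.1 Windows

Put $\gamma=n^{k+1}$, $\tau=n^{k+3}$ and $T=n^{2k+3}$. Divide time into **stretches** of length $T$, and group them into **windows** of $n^{k+1}$ stretches. We consider at most $e^{2\beta N}$ consecutive windows, together with one more at each end. With probability tending to one, both of the following hold on all of them.

* No player waits longer than $\gamma$ between rings.
* Each window $J$ has $\Sigma(J)\le n^{k+1/2}$, by Lemma 2.

We assume this from now on.

An interval is **quiet** if no defect has a ring in it. A defect lasts at most $100n^{k+1/2}\gamma<T$. Defects meeting stretches at least three apart are therefore disjoint, and so every window contains a quiet stretch.

A path **crosses** $[s,t]$ if it starts at a node alive at time $t$ and ends at a node born by time $s$. We stop it at the first such node. If $t-s\ge\tau$, a cluster containing both ends has at least $n^2-1$ rings. Lemma 4 thus gives:

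$(*)$ *A steered path with $\phi\le dn$, for a closed set $H$ which does not wrap, cannot cross a quiet interval of length at least $\tau$.*

By Lemma 3(b), a closed set born within a quiet interval does not wrap.

A set $V$ of gates is **cut** on an interval if no path within $V$ crosses it. In that case all nodes of $V$ alive later have all their ancestors in $V$ born after the beginning of the interval.

In the lower analysis we use the loops of individual signals. In the upper analysis we use the following **systems**.

* $M_\xi$ consists of the loops of $M$ at all sites with the given $\xi$.
* $W$ consists of all gates outside the loop of $O$.
* $W_o$ is obtained from $W$ by deleting the OR gates whose statements belong to $C(o)$, the AND gates all of whose premises belong to $C(o)$, and the copies of these gates. (The premise of a loop's AND gate is its own signal.)
* $W^+$ and $W_o^+$ are $W$ and $W_o$ with the loop of $O$ added. We use them only when $n\notin\mathcal N$.

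In each system, a nonfaulty node has a parent in the system, and a nonfaulty star has such parents at all its offsets. For $W_o$ this says that $C(o)$ is closed under the rules. For $W_o^+$ we also use that $C(o)$ contains no $Y(\xi)$.

### 6.2 Transitions cannot be too frequent

**Lemma 5** *Let $P=[s,t]$ and $P'=[s',t']$, $t\le s'$, be quiet intervals of length at least $\tau$ within two consecutive windows. Write $\Sigma=\Sigma([t,s'])$.*

*(a) In the upper analysis, if $\Sigma<0.95N$, every system cut on $P$ is cut on $P'$.*

*(b) In the upper analysis, if $\Sigma<1.9N$ and $W$ is cut on $P$, then some $W_o$ is cut on $P'$. The same holds for $W^+$ and $W_o^+$.*

*(c) In the lower analysis, if $\Sigma^O([t,s'])<0.95N$ and the loop of $O$ is cut on $P$, then it is cut on $P'$.*

**Proof**: Let $H_0$ consist of the nodes of the system cut on $P$ which are alive during $[t,t']$, together with their ancestors in that system. All of them are born after $s$. We first prove (a) and (b).

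*Step 1: a column with few marks.* A **column** is the set of sites with a given $x$. There are $N$ columns. For fixed $\xi$ and $x_2,\dots,x_k$, the nodes of $M_\xi$ in $H_0$ form a closed set. Call a component of this set small if its diameter in the maximum norm is less than $3\ell$. We say that $\xi$ **charges** every column met by one of its other components.

Consider a component which is not small and does not wrap. By Lemma 3(a), join a node with minimal $a$ to one with maximal $a$, and also to one at distance at least $3\ell/2$. The two walks form a defect with at least as many faulty nodes as the component has columns. For a component which wraps, use Lemma 3(b).

Different components have different faulty nodes, and defects which share rings can be merged. All these defects lie between $P$ and $P'$. Hence the total number of charges is at most $\Sigma n/(n-1)$.

In case (a), at least $0.04N$ columns are uncharged. In case (b), at least $0.04N$ columns are charged by at most one $\xi$. Combine these columns $x^*$ with all $n$ values $y^*$. The **tube** around $(x^*,y^*)$ consists of the sites whose $(x,y)$-coordinates are within $6\ell$ of it. Among these tubes there are at least $n^{k+1}/(C\ell^{k+1})>2n^{k+1/2}$ disjoint ones. So we can fix $(x^*,y^*)$ whose tube contains no defect meeting our two windows.

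In case (b), let $o$ be the position which charges $x^*$, if there is one, and arbitrary otherwise. Let $V$ be the system which we have to cut on $P'$. From now on take nodes and ancestors in $V\cap H_0$. Every $M$-node in the column $x^*$ then belongs to a small component.

Let $\phi$ be the $\ell^1$-distance from $x$ to $x^*$ for $M$-nodes, and from $(x,y)$ to $(x^*,y^*)$ for other nodes. A path never leaves the $M$-nodes, so $\phi$ is admissible in Lemma 4. Call a node **central** if it is not an $M$-node and has $\phi=0$.

*Step 2: all ancestors of a central node have $(x,y)$-coordinates within $2\ell$ of $(x^*,y^*)$.* Suppose otherwise. Take the nodes outside this range as targets, and steer from the central node to a target. Keep only the part of the path after its last central node. This part starts within distance one of $(x^*,y^*)$.

Let $H$ consist of the nodes which are not deep, and of the small components containing the $M$-nodes of the path in the column $x^*$. The path is steered. Both the path and $H$ lie in the tube, so $H$ does not wrap. The cluster of Lemma 4 has at least $\ell$ rings and $\phi(v_0)\le1$. It is a defect in the tube, a contradiction.

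*Step 3: $V$ is cut on $P'$.* Suppose otherwise. Take the nodes born by $s'$ as targets, and steer from a deep node alive at $t'$. Let $H$ consist of

* the nodes which are not deep, all of which are born in $P'$;
* the central nodes and their ancestors;
* the small components meeting the column $x^*$.

Every step with $\phi=0$ is blocked, so the path is steered. Nodes of the last two kinds have $x_1$ within $3\ell$ of $x_1^*$. If $H$ wrapped, the defect of Lemma 3(b) would therefore have a ring in $P'$. So $H$ does not wrap, and we contradict $(*)$.

For (c), let a column be the set of sites with given $(z,\xi)$. There are again $N$ columns. For fixed $\xi$, the nodes of $H_0$ form a closed set with pivot $z$. Step 1, with the faults of the loop of $O$, gives an uncharged column. Step 3 applies with $\phi$ the distance to this column and with no central nodes. ∎

### 6.3 Transitions do occur

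Each of the following **operations** takes one unit of time. We prescribe the rings of the players concerned, and require that these rings carry no faults of the analysis in use. Planting belongs to the lower analysis and the erasures to the upper one.

For a sheet $Q\subset\{y=0\}$, call the players in $Q$ lower and those in $Q+e_y$ upper. A pattern such as "upper, lower, lower, upper" says which players ring, once each, in the four quarters of the time unit.

1. *Planting a mark.* Take $Q=\{y=z=0,\ \xi=0\}$ and the pattern upper, lower, lower, upper. In the first quarter force the OR gates of $M$ to 1. Their copies, the AND gates, and the copies of these then become 1 in turn. At the end the loop of $M$ equals 1 on $Q$.
2. *Erasing $M_o$.* Take $Q=\{x=0,\ \xi=o\}$, which has $n^2$ sites. Each player in $Q$ rings once, and all his $M$-gates are forced to 0.
3. *Erasing the facts.* Take $Q=\{x=0,\ y=0\}$ and the pattern lower, upper, upper, lower. In the first and last quarters force to 0 all AND gates outside the loops of $M$ and $O$. At the end all gates on $Q$ outside these loops equal 0.
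4. *Erasing $O$.* Take the same sheet and pattern. In the first quarter force to 0 the two AND gates read by $O$. At the end the loop of $O$ equals 0 on $Q$.

A **planting** window uses operation 1, an **erasing** window uses operation 4, and a **reset** of type $o$ uses operations 2 and 3. If the middle stretch of the window begins at $s$, the first operation ends at $s+2\tau$ and the second, if any, at $s+4\tau$.

The window is **lucky** if the following three conditions hold.

* Its operations take place.
* It contains no defect.
* For each operation, it contains no dense cluster having both a ring within distance two of $Q$ and a ring alive at the end of the operation.

These events are independent for different windows. The middle stretch of a lucky window is quiet.

**Lemma 6** *A planting window, an erasing window and a reset are lucky with probabilities at least $e^{-1.1\beta N}$, $e^{-1.6\beta N}$ and $e^{-0.05\beta N}$, respectively.*

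**Proof**: The prescribed rings have probability at least $e^{-CN}$. Condition on them. Lemma 2(a) remains true with a larger $C$. Indeed, the prescribed rings are independent with densities at most $4$, and an interval of length $r$ is empty with probability at most $e^{2-r}$.

Given the clocks, list the pairs consisting of a forbidden cluster and a set of $f$ possible faults which would make it dense. Let $q$ be the largest fault probability, and let $Z$ be the sum of $q^f$ over this list. Defects contribute $o(1)$ to $EZ$. A cluster of the second forbidden kind has a ring alive at the specified time within distance $Cf$ of $Q$. Hence
$$EZ\le o(1)+CN\sum_{f\ge1}f^d(Cq)^f\le CN .$$

Given the clocks, all remaining requirements are monotone in the same direction in the variables $\omega_g$. They ask for large values in the upper analysis and small values in the lower one. By Harris' inequality [19], their joint probability is at least the product of their probabilities. The listed pairs contribute at least $e^{-2Z}$, and $Ee^{-2Z}\ge e^{-CN}$ by Jensen's inequality.

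Up to factors $e^{-CN}$, the forced values in the three kinds of windows have probabilities at least
$$e^{-\beta(1+\delta)N},\qquad e^{-\beta(3/2+c+2\delta)N},\qquad e^{-C\beta n^2-2G\beta(c+\delta)N}.$$
Since $n^2=o(N)$ and $2G(c+\delta)=0.015$, the lemma follows. ∎

**Lemma 7** *Let $P=[s,s+T]$ be the middle stretch of a lucky window and let $P_0=[s,s+\tau]$.*

*(a) A reset of type $o$ cuts $M_o$ on $P$. If all $M_\xi$, $\xi\ne o$, are cut on $P_0$, it cuts $W$ on $P$. If $W_o^+$ is cut on $P_0$, it cuts $W^+$ on $P$.*

*(b) If $n\notin\mathcal N$ and $W_o$ is cut on $P_0$, an erasing window cuts $W_o^+$ on $P$.*

*(c) If $n\in\mathcal N$, a planting window cuts the loop of $O$ on $P$ in the lower analysis.*

**Proof**: Consider an operation ending at time $t_0$. Let $V_1$ be the family of gates on which it acts, so that no wrong node of $V_1$ on $Q$ is alive at $t_0$. The stars of $V_1$ have offsets in all directions leading to $Q$, and its other gates do not change the distance $\phi$ to $Q$.

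For operations 3 and 4 we also allow parents in a system $V_2$, which is $\bigcup_\xi M_\xi$ and $W_o$, respectively. Otherwise $V_2$ is empty. We claim that if $V_2$ is cut on $[s,t_0]$, then $V_1$ is cut on $[t_0,t_0+\tau]$.

Suppose not. Take the nodes of $V_1$ born by $t_0$ as targets, define depth by paths in $V_1$, and steer toward $Q$. Let $H$ consist of the nodes of $V_1$ born in $(t_0,t_0+\tau]$ which are not deep, together with the nodes of $V_2$ alive during this interval and their ancestors in $V_2$. This set is closed and born within $P$, so it does not wrap.

By $(*)$, the path visits $Q$. It ends outside $Q$, because its last node is alive at $t_0$. The step by which it leaves $Q$ for the last time is blocked. Lemma 4, applied from that step on, gives a dense cluster forbidden in a lucky window. This proves the claim.

A path in $V_1\cup V_2$ never returns from $V_2$ to $V_1$, so this union is cut on $[s,t_0+\tau]$. This gives (b) and the first two statements of (a), with $W$ cut on $[s,s+5\tau]$. For the last statement of (a), Lemma 5(a) shows that $W_o^+$ is cut on $[s+5\tau,s+6\tau]$. A path crossing that interval must leave the loop of $O$ for $W$, and then it cannot cross $[s,s+5\tau]$.

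For (c), the claim shows that the loop of $M$ at $\xi=0$ is cut. Take a derivation of some $Y(\xi^*)$ from $M(0)$. It has at most $Cn^D$ statements. Give them successive intervals of length $\tau$ in $P$, separated by gaps of length $\tau$. There is room, since $\tau n^D=o(T)$. We show by induction that the loop of each statement is cut on its interval.

Suppose that a path in this loop crosses the interval. Each of its nonfaulty OR nodes has a zero input from the rule used in the derivation. Let $H$ consist of these inputs and their ancestors. Within three steps such ancestors belong to the loops of the premises, which were cut earlier. So $H$ is closed and born within $P$. All steps from stars are blocked, which contradicts $(*)$ with $\phi=0$.

Finally, give one more interval to the loop of $O$, and steer a crossing path toward $\xi^*$. Let $H$ contain the nodes of this loop born in the interval which are not deep. Add the inputs from the rule $O\Leftarrow Y$ at $\xi^*$, with their ancestors. These block the stars with $\phi=0$, and $(*)$ applies again. ∎

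### 6.4 Proof of Theorem 1

We look at windows ending at time $0$. By Lemma 2, the last stretch is quiet in both analyses with probability tending to one. Choose a quiet stretch $P_i$ in each window: the last stretch in the last window, and otherwise the middle one if the window is lucky.

*Upper analysis.* Take $L=\lceil e^{1.7\beta N}\rceil$ windows, and put $L_1=\lceil e^{0.1\beta N}\rceil$. Reserve the windows cyclically for erasing and for the $n^D$ types of reset. Let $\Sigma_i$ be the value of $\Sigma$ between $P_i$ and $P_{i+1}$, and call step $i$ **heavy** if $\Sigma_i\ge0.95N$. With probability tending to one, the following hold.

(i) $\Sigma_i+\Sigma_j<1.9N$ whenever $0<|i-j|\le L_1$.

(ii) None of the last $L_1$ steps is heavy.

(iii) Every run of $L_1/3$ windows contains a lucky reset of each type.

(iv) There is a lucky erasing window in the middle third of the $L$ windows.

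For (i), note that a defect cannot pass over a quiet stretch. Thus $\Sigma_i+\Sigma_j$ is at most the value of $\Sigma$ on four windows. We have $Cq\le e^{-0.99\beta}$ in Lemma 2, so (i) fails with probability at most $CLL_1e^{-1.88\beta N}\to0$. Similarly, (ii) fails with probability at most $CL_1e^{-0.94\beta N}$. Statements (iii) and (iv) follow from Lemma 6 and independence.

By (i), every $\Sigma_i$ is less than $1.9N$, and heavy steps are more than $L_1$ apart. In particular, among the first $2L_1$ steps there is a run of $L_1-1$ without a heavy one. During this run the resets cut all the $M_\xi$, which stay cut by Lemma 5(a). One more reset then cuts $W$.

From then on $W$ stays cut until a heavy step. After that step some $W_o$ is cut, by Lemma 5(b). It stays cut until a reset of type $o$, which comes before the next heavy step and cuts $W$ again. Here Lemma 5 also supplies the cut on $P_0$ required by Lemma 7. So some $W_o$ is cut at every later stage. By (ii) and (iii), $W$ is cut on the last stretch. This holds for every large $n$.

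Let $n\notin\mathcal N$. The erasing window in (iv) cuts some $W_o^+$. If $W$ was cut at that stage, it even cuts $W^+$, because it cuts the loop of $O$ on a later interval. The argument of the preceding paragraph now applies to $W^+$ and $W_o^+$. Hence $W^+$ is cut on the last stretch.

*Lower analysis.* Let $n\in\mathcal N$, and reserve the last $\lceil e^{1.2\beta N}\rceil$ windows for planting. By Lemma 6, with probability tending to one some window before the last is lucky. By Lemma 7(c), it cuts the loop of $O$. For the faults of this loop $Cq\le e^{-1.49\beta}$. So the probability that some pair of consecutive windows has $\Sigma^O\ge0.95N$ is at most $Ce^{(1.2-1.41)\beta N}\to0$. By Lemma 5(c), the loop of $O$ is cut on the last stretch.

*Conclusion.* Suppose that at time $0$ player $0$ has a wrong bit in a family of gates which is cut on the last stretch. The ancestors of this node in the family form a closed set born in a quiet interval. By Lemma 3(a) with $v=w$, his current ring belongs to a dense cluster. In the lower analysis this cluster is dense already with the faults of the loop of $O$. By Lemma 2(a), the probability of such a cluster is at most
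$$\sum_{f\ge1}\big(Ce^{-\beta(1-\delta)}\big)^f\le Ce^{-0.99\beta}.$$

For $n\notin\mathcal N$ we apply this to $W^+$, and find that all his bits are 0. For $n\in\mathcal N$ we apply it to $W$ in the upper analysis and to the loop of $O$ in the lower one, and find that he plays $A$. In both cases the exceptional probability is at most $Ce^{-0.99\beta}+o(1)\le e^{-\beta/2}$. ∎

### 6.5 Proof of Theorem 2

Write sites as $(x,z)\in\mathbf Z_n^2$, and take two signals $O_r$, $r\in\mathbf Z_2$. The AND gate of $O_r$ at $(x,z)$ reads the OR gate of $O_r$ at $(x,z)$ and the OR gates of $O_{r+1}$ at $(x\pm1,z)$. The OR gate of $O_r$ reads its own AND gate at the offsets $\langle z\rangle$.

Introduce copies as before, using $(1,1)$ in place of $e_y$. There are eight gate types, and all inputs are held by neighbors on the triangular lattice. Use the payoffs of Section 4.3 and their small perturbations, with $c_g=3/2$ for all $g$. Let $A$ consist of ones and $B$ of zeros.

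Regard $(x,r,z)$ as the position of a gate. The step $(x,r)\mapsto(x+1,r+1)$ has two cycles of length $n$ when $n$ is even, and one cycle of length $2n$ when $n$ is odd. We thus have a single loop on each of two $n\times n$ tori, or on one $2n\times n$ torus.

Section 5 and the definitions of Section 6.1 apply with $k=1$ and $N=n$. In Lemma 3(b), $n$ is replaced by the length of the pivot cycle. Steps 1 and 3 of Lemma 5 apply to a single loop, as in part (c). They show that it stays cut as long as $\Sigma$ is less than $0.95$ times that length. Operations 1 and 4, Lemma 6, and the claim in the proof of Lemma 7 apply with $V_2$ empty.

For even $n$, use the lower analysis on each torus. Planting a horizontal cycle is lucky with probability at least $e^{-1.1\beta n}$ and cuts the loop. Undoing the cut requires $\Sigma\ge0.95n$, which has probability at most $2e^{-1.41\beta n}$ per step. Over $\lceil e^{1.2\beta n}\rceil$ windows, with probability tending to one, the first event occurs and the second does not.

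For odd $n$, use the upper analysis. Erasing a vertical cycle is lucky with probability at least $e^{-1.6\beta n}$. Undoing the cut now requires $\Sigma\ge1.9n$, which has probability at most $2e^{-1.88\beta n}$ per step. Take $\lceil e^{1.7\beta n}\rceil$ windows.

The concluding estimate of Section 6.4 gives $A$ in the first case and $B$ in the second. ∎

## 7 Discussion

The dependence on the number of players found in [1] can survive at a fixed noise level and in arbitrarily large populations. For the games constructed here, with $\mathcal N$ infinite, the stationary distributions have no thermodynamic limit, and no small change of payoffs restores one. By Proposition 1 this distinguishes players from particles. It also limits what a general selection criterion could achieve. For example, in one of our games $A$ is selected for arbitrarily large $n$ if and only if there are infinitely many twin primes.

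The effect does not require antagonistic interactions. In the unperturbed games, the incentive to set a bit increases with the bits of the neighbors, so these games have strategic complementarities.

We have treated only the log-linear rule, whose mistakes can be given different costs. We do not know whether the same behavior occurs when all bonds carry one symmetric game, or what the smallest dimension is in which the primes can be separated.
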